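# ON THE TAIL OF THE MULTINOMIAL LIKELIHOOD RATIO STATISTIC

Claude

*Autonomous unpublished manuscript*

## 1. Summary

Let $Z^{(n)}$ be the vector of relative frequencies in $n$ independent trials with $k\ge2$ outcomes of positive probabilities $p_1,\dots,p_k$, and let $I$ denote relative entropy. Hoeffding [4] proved that, for fixed $k$ and fixed $\alpha,\beta>0$, the probability that $I(Z^{(n)},p)\ge c$ has the exact order $(nc)^{(k-3)/2}e^{-nc}$, uniformly for $\alpha/n<c<-\log(1-p_{\min})-\beta$. This paper gives a short, self-contained proof in the whole of that range, with constants independent of $p$. Section 3 treats $k=2$ by one change of variable in the beta integral. Section 4 obtains every $k$ from this case by conditioning twice. Section 5, which is independent of these, proves a slightly corrected form of the general integral estimate through which Hoeffding reached his result.

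## 2. The problem

Let $\Omega$ be the simplex of probability vectors with $k\ge 2$ components, and let $p\in\Omega$ have smallest component $p_{\min}>0$. Let $(N_1,\dots,N_k)=nZ^{(n)}$ be multinomial with parameters $n$ and $p$. Put

$$
I(x,p)=\sum_{i=1}^k x_i\log\frac{x_i}{p_i},\qquad
T=nI(Z^{(n)},p)=\sum_{i=1}^k N_i\log\frac{N_i}{np_i},\qquad
b(p)=-\log(1-p_{\min}).
$$

Terms with $x_i=0$ or $N_i=0$ are zero. We allow $n=0$, in which case $T=0$. For $A\subset\Omega$ let $I(A,p)=\inf_{x\in A}I(x,p)$. The sign $\asymp$ means that the ratio of the two sides lies between two positive constants.

The principal explicit result of [4], theorem 3 of that paper, is

$$
P\{I(Z^{(n)},p)\ge c\}\asymp (nc)^{(k-3)/2}e^{-nc},\qquad \alpha/n<c<b(p)-\beta. \tag{1}
$$

The proof in [4] confines the probability to a thin shell by an earlier estimate and replaces a $(k-1)$-dimensional lattice sum by an integral. It then estimates the derivative of the volume of $\{x: I(x,p)<u\}$ through a recurrence of singular integrals, and covers small values of $nc$ by the chi-square limit theorem. None of these steps is needed here.

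We compare $T$ directly with half a chi-square variable. Let $G_r(t)=P\{\chi_r^2/2\ge t\}$, so that $G_r(t)=1$ for $t\le0$. We use the additivity of independent chi-square variables and the estimate

$$
G_r(t)=\frac1{\Gamma(r/2)}\int_t^\infty s^{r/2-1}e^{-s}\,ds\asymp(1+t)^{r/2-1}e^{-t},\qquad t\ge0. \tag{2}
$$

The estimate holds because the ratio of its two sides is continuous and positive, and tends to $1/\Gamma(r/2)$ by l'Hôpital's rule.

The ingredients of the proof have appeared before. Hoeffding applies the chain rule (7) below to volumes. Mardia, Jiao, Tánczos, Nowak and Weissman [7] apply it to probabilities by conditioning on one cell. The closest argument known to me is that of Agrawal [1, proposition II.2], who uses the same conditioning to bound the moment generating function of $T$ by induction on $k$. These two papers give upper bounds for every $p$, but not the order in (1); the factor in [1] is $(nc)^{k-1}$. Kallenberg [5] obtained explicit inequalities for the tail, aimed at growing $k$; I have not been able to compare his proofs with the present one.

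The binomial case is classical (see Bahadur and Ranga Rao [3] for fixed $c$). Its treatment below follows the opening steps of Zubkov and Serov [8], who, building on Alfers and Dinges [2], prove much sharper inequalities. Replacing summands one at a time is Lindeberg's device [6].

What is added here is the choice of induction hypothesis: a two-sided comparison with $G_{k-1}(t)$ for *all real* $t\le n(b(p)-\beta)$. This range is inherited under conditioning with the same $\beta$, so the induction has no exceptional events and no remainder terms.

## 3. Binomial probabilities

**LEMMA 1.** *For each $\beta>0$ there is a constant $C=C(\beta)\ge1$ such that, if $k=2$ and $t\le n(b(p)-\beta)$, then*

$$
C^{-1}G_1(t)\le P\{T\ge t\}\le C\,G_1(t).
$$

**PROOF.** All constants in this proof depend on $\beta$ alone. If $t\le0$, then $P\{T\ge t\}=G_1(t)=1$. Let $t>0$. Then $b(p)>\beta$, so $p_1$ and $p_2$ exceed $\eta=1-e^{-\beta}$. Write

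$$
J(x,u)=x\log\frac xu+(1-x)\log\frac{1-x}{1-u}=\int_u^x\frac{x-v}{v(1-v)}\,dv. \tag{3}
$$

The event $T\ge t$ splits into two parts, according as $N_1>np_1$ or $N_2>np_2$. By symmetry it suffices to show that the first part has probability $\asymp G_1(t)$.

On $[p_1,1]$ the function $J(\cdot,p_1)$ increases from $0$ to $-\log p_1\ge t/n+\beta$. Hence the first part is $\{N_1\ge j\}$, where $j=\lceil nx\rceil$ and $x\in(p_1,1)$ solves $nJ(x,p_1)=t$. Since $J(1,p_1)-J(x,p_1)\ge\beta$ and $J$ is uniformly continuous on $[0,1]\times[\eta,1-\eta]$, we have $x\le1-2\epsilon$ for a constant $\epsilon>0$.

If $n<1/\epsilon$, then $P\{N_1\ge j\}\ge\eta^n$ and $t\le n\log2$, so $P\{N_1\ge j\}\asymp1\asymp G_1(t)$. Suppose that $n\ge1/\epsilon$. Then $z=j/n$ lies in $(p_1,1-\epsilon]$, where the derivative of $J(\cdot,p_1)$ is bounded. Hence $\tau=nJ(z,p_1)$ satisfies $t\le\tau\le t+O(1)$, and $G_1(\tau)\asymp G_1(t)$ by (2).

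The probability that $N_1\ge j$ is the probability that the $j$th smallest of $n$ independent uniform variables is at most $p_1$. Writing it as a beta integral and substituting $s=nJ(z,u)$, $ds=-n(z-u)\,du/(u(1-u))$, we get

$$
P\{N_1\ge j\}=j\binom nj\int_0^{p_1}u^{j-1}(1-u)^{n-j}\,du
=B\int_\tau^\infty\frac{z(1-u)}{z-u}\,e^{-s}\,ds. \tag{4}
$$

Here $B=\binom nj z^j(1-z)^{n-j}\asymp n^{-1/2}$ by Stirling's formula, and $\eta^2\le z(1-u)\le1$. In (3) we have $v(1-v)\le\frac14$ always, and $v(1-v)\ge\eta\epsilon$ for $p_1\le v\le z$. Therefore

$$
(2\eta\epsilon\tau/n)^{1/2}\le z-p_1\le z-u\le (s/2n)^{1/2}.
$$

Inserting these bounds in (4) gives, with positive constants $C_1$ and $C_2$,

$$
C_1\int_\tau^\infty s^{-1/2}e^{-s}\,ds\le P\{N_1\ge j\}\le\min\{1,\;C_2\tau^{-1/2}e^{-\tau}\}. \tag{5}
$$

By (2), both ends of (5) are $\asymp G_1(\tau)\asymp G_1(t)$. ∎

## 4. Multinomial probabilities

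**THEOREM 1.** *Let $\beta>0$, and let $C$ be the constant of lemma 1. For all $k\ge2$, all $n\ge0$, all $p$ with $p_{\min}>0$, and all real $t\le n(b(p)-\beta)$,*

$$
C^{-(k-1)}G_{k-1}(t)\le P\{T\ge t\}\le C^{k-1}G_{k-1}(t). \tag{6}
$$

**PROOF.** We use induction on $k$, starting from lemma 1. The case $n=0$ is trivial. Let $k\ge3$ and $n\ge1$, and number the cells so that $p_1=p_{\min}$. Put $M=n-N_k$ and $q=(p_1,\dots,p_{k-1})/(1-p_k)$. Then $T=U+V$, where

$$
U=N_k\log\frac{N_k}{np_k}+M\log\frac{M}{n(1-p_k)},\qquad
V=\sum_{i<k}N_i\log\frac{N_i}{Mq_i}. \tag{7}
$$

Thus $U$ is the statistic $T$ for $n$ trials and two cells with probabilities $(p_k,1-p_k)$. Given $N_k$, the variable $V$ is distributed as the statistic $T$ for $M$ trials and $k-1$ cells with probabilities $q$.

Since $b(q)=-\log(1-q_1)$, the log-sum (Jensen) inequality gives

$$
U+Mb(q)=N_k\log\frac{N_k}{np_k}+M\log\frac{M}{n(1-p_1-p_k)}\ge n\log\frac1{1-p_1}=nb(p).
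$$

Hence $t-U\le M(b(q)-\beta)$ for *every* value of $N_k$, and the induction hypothesis applies conditionally to $V$ at the level $t-U$. Also $b((p_k,1-p_k))\ge b(p)$, so lemma 1 applies to $U$ at every level not exceeding $t$.

Let $Y\ge0$ be distributed as $\chi^2_{k-2}/2$, independently of the sample, and let $\approx_K$ denote equality within a factor $K$ in either direction. Conditioning first on $N_k$ and then on $Y$, we obtain

$$
\begin{aligned}
P\{U+V\ge t\}&\approx_{C^{k-2}}E\,G_{k-2}(t-U)=P\{U+Y\ge t\},\\
P\{U+Y\ge t\}&\approx_{C}E\,G_1(t-Y)=G_{k-1}(t).
\end{aligned}
$$

This proves (6). ∎

Theorems 3 and 4 of [4] now follow.

**THEOREM 2.** *Let $\alpha,\beta>0$ and $p_{\min}>0$. Then (1) holds for all $n\ge1$ and $\alpha/n<c<b(p)-\beta$, with constants depending only on $\alpha$, $\beta$ and $k$. In particular, there is a constant $C'=C'(\alpha,\beta,k)$ such that every set $A\subset\Omega$ with $\alpha/n<I(A,p)<b(p)-\beta$ satisfies*

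$$
P\{Z^{(n)}\in A\}\le C'\{nI(A,p)\}^{(k-3)/2}e^{-nI(A,p)}.
$$

**PROOF.** Take $t=nc$ in (6) and use (2), noting that $1+t\asymp t$ for $t>\alpha$. The second assertion follows because $Z^{(n)}\in A$ implies $I(Z^{(n)},p)\ge I(A,p)$. ∎

**REMARK.** The margin $\beta$ cannot in general be removed. If $k=2$ and $c=b(p)$, the event that all trials fall in the likelier cell gives $P\{T\ge nc\}\ge e^{-nc}$, without the factor $n^{-1/2}$. When $p_1\ne p_2$ this value of $c$ is less than $-\log p_{\min}$. The extension of (1) to $c<-\log p_{\min}-\beta$, suggested in [4], therefore fails for two unequal cells.

## 5. General sets

Hoeffding derives (1) from his theorem 1, which expresses the probability of a set $A(c)=\{x\in\Omega: f(x)\ge c\}$ by an integral. For completeness we prove that estimate as well, in a form whose relation to the printed one is explained below. The argument is a shortened version of his comparison of a sum with an integral, and no new idea is claimed for it.

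Fix $p$, let $\Omega_\epsilon=\{x\in\Omega:\min_i x_i>\epsilon\}$ and $dx=dx_1\cdots dx_{k-1}$, and put

$$
L_n(c)=n^{(k-1)/2}\int_{A(c)}e^{-nI(x,p)}\,dx.
$$

**THEOREM 3.** *Let $f$ be Lipschitz on each $\Omega_\epsilon$, and let $I_n=I(A(c_n),p)<\infty$. Suppose that, for some $\epsilon,\delta>0$ and all large $n$, the set $D_n=\{x\in A(c_n):I(x,p)\le I_n+\delta\}$ lies in $\Omega_\epsilon$. Put $R_n=e^{-n(I_n+\delta/2)}$. Then there are constants $a>0$ and $C\ge1$ such that, for large $n$,*

$$
C^{-1}L_n(c_n+a/n)-R_n\le P\{f(Z^{(n)})\ge c_n\}\le C\,L_n(c_n-a/n)+R_n. \tag{8}
$$

**PROOF.** Let $[x]\in\Omega$ be obtained by rounding the first $k-1$ coordinates of $x$ down to multiples of $1/n$. By the Lipschitz property there is a constant $a$ such that, for large $n$, this rounding changes $f$ and $I(\cdot,p)$ by at most $a/n$ whenever $x$ or $[x]$ is in $\Omega_\epsilon$.

For a lattice point $z$, the product $P\{Z^{(n)}=z\}e^{nI(z,p)}$ is the probability of $z$ when the cell probabilities are $z$. It is at most $1$, and by Stirling's formula it is $\asymp n^{-(k-1)/2}$ on $\Omega_\epsilon$. For $z\in\Omega_\epsilon$ and large $n$ the cube $\{x:[x]=z\}$ has volume $n^{1-k}$. Hence

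$$
P\{Z^{(n)}\in D_n\}\asymp n^{(k-1)/2}\int_{[x]\in D_n}e^{-nI(x,p)}\,dx.
$$

The domain of integration lies in $A(c_n-a/n)$, and it contains every $x\in A(c_n+a/n)$ with $I(x,p)\le I_n+\delta-a/n$. The rest of $L_n(c_n+a/n)$ and the probability of $A(c_n)\setminus D_n$ are both $O(n^ke^{-n(I_n+\delta)})$, hence at most $R_n$ for large $n$. ∎

Formula (63) of [4] merges the two bounds by taking $c$ between $c_n-a/n$ and $c_n+a/n$. It also truncates the integral at height $dn^{-1}\log n+O(1/n)$ above $I(A(c),p)$, which changes $L_n(c)$ by $O(n^{(k-1)/2-d})e^{-nI(A(c),p)}$, and writes the truncated integral as $e^{-nI(A(c),p)}K_n$. That formula, with its remainder $O(n^{-m})$, therefore follows from (8) on taking $d=|m|+k$, under two provisos: $L_n$ is continuous, and $I(A(c),p)=I_n+O(1/n)$ whenever $c=c_n+O(1/n)$. Under the second proviso the hypothesis in [4] implies that of theorem 3.

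These provisos are not stated in [4], but some additional condition is necessary. Take $p=(\frac12,\frac12)$ and $c_n=n^{-2}$, and let $f(x)=\min(x_1-\frac34,0)$ for $x_1<1$, with $f(1,0)=1$. The printed hypotheses hold, and $P\{f(Z^{(n)})\ge c_n\}=2^{-n}=e^{-nI_n}$. But $K_n=O(1/n)$ for all $c$ near $0$, so (63) with $m>0$ would make this probability $o(e^{-nI_n})$. The difficulty does not affect (1).
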